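# Finding Intensionality Statements that Split a Temporal Answer Set Program

Claude

*Autonomous unpublished manuscript*

## Abstract

The Splitting Theorem of Fandinno and Lierler often applies only after the user has rewritten the program and chosen suitable intensionality statements. We ask whether an algorithm can make these choices. We consider programs in which each predicate has at most one integer argument, shifted by constants, and all other arguments are function-free. Given a periodic partition of the atoms, it is decidable whether some equivalent rewriting and some finite refinement by input-independent statements satisfy the hypotheses of the theorem. When they exist, periodic statements suffice and can be computed. The problem becomes undecidable if predicates have two integer arguments, or if the statements may mention input predicates. Its propositional case is in $\Delta_2^p$ and is hard for that class under randomized reductions.

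## Introduction

Splitting describes the stable models of a logic program in terms of those of its parts. It was introduced by Lifschitz and Turner (1994) and later extended to first-order formulas (Ferraris et al. 2009) and infinitary formulas (Harrison and Lifschitz 2016). Fandinno and Lierler (2023) allow a single predicate to be shared among the parts, with an *intensionality statement* specifying which atoms each part defines. Their blocks world example is handled in three steps: choose the statements, replace the program by a strongly equivalent one, and check the dependency graph. Their Splitting Theorem justifies the last step. The first two are left to the user.

These two steps can require invention. Suppose that we want to separate $p$ from $q$ in the program

$$
\begin{aligned}
p(T+2)&\leftarrow p(T) &\qquad q&\leftarrow p(1)\\
p(T)&\leftarrow p(T+2) & p(0)&\leftarrow q.
\end{aligned}\tag{1}
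$$

The two predicates depend on each other, and no threshold on $T$ breaks the cycle. Yet the program splits into three parts, which define $p$ at odd times, $q$, and $p$ at even times. Neither the program nor the goal contains a test for parity. In general, when an attempt to split fails, we do not know whether more parts, more complicated statements, or another rewriting would succeed.

We show that this question is decidable for a class of *temporal* theories, provided that the statements mention no predicates other than comparisons. The class contains program (1) and the blocks world example, with unbounded time and any number of blocks. For these theories we also show that a finite splitting of the ground atoms, chosen separately for each domain and not necessarily definable, can always be replaced by a single list of periodic statements. We then identify two extensions that are undecidable, and locate the complexity of the propositional case.

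Earlier algorithms for splitting take the rules as given. Ben-Eliyahu-Zohary (2021) computes splitting sets of propositional programs. Fandinno, Lierler, and Schaub (2026) restrict intensionality statements so that a proposed decomposition can be checked in polynomial time. The splittable temporal programs of Aguado et al. (2017) form a syntactic class. Eiter et al. (2004) ask when a propositional program is equivalent to one in a simpler class, such as the Horn programs. Our question is of this last kind, but the search ranges over first-order statements as well as over rewritings. To our knowledge it has not been considered before.

After the preliminaries, we characterize the partitions that the method can attain. We use this characterization first for propositional theories and then for temporal theories. Proofs follow the references.

## Preliminaries

We use the many-sorted logic of here-and-there, as presented by Fandinno and Lierler (2023). Signatures have finitely many predicate symbols. Arithmetic and comparisons on the integer sort have their standard meaning. By $At(I)$ we denote the set of atoms $p(\mathbf d)$ true in an interpretation $I$, where $\mathbf d$ is a tuple of names of domain elements.

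**Intensionality statements.** A *statement* $\mu$ assigns a formula $\mu^p(\mathbf X)$ to each predicate $p$. We write $At(I,\mu)$ for the set of atoms $p(\mathbf d)\in At(I)$ such that $I\models\mu^p(\mathbf d)$. The join $\mu\sqcup\nu$ is formed by disjunction. We say that $\mu$ is *included* in $\nu$ if every formula $\mu^p\to\nu^p$ is valid. A *partition* of a statement is a finite set of pairwise disjoint statements whose join is equivalent to it.

Throughout, $\lambda$ is the statement that specifies the intensional atoms. A predicate $p$ is *extensional* if $\lambda^p$ is unsatisfiable. Comparisons are extensional, and statements mention only extensional predicates. We call a statement *rigid* if it mentions no predicates other than comparisons. It may use equality, quantifiers and any arithmetic. All statements in the examples of Fandinno and Lierler are rigid.

**Unfounded sets.** For $U\subseteq At(I)$, we write $U\Vdash F$ if $\langle At(I)\setminus U,I\rangle\models_{ht}F$. Recall that $U\Vdash F$ implies $I\models F$, that the converse holds for $U=\emptyset$, and that $U\Vdash\neg F$ iff $I\not\models F$. Adapting the terminology of Leone, Rullo, and Scarcello (1997), we call $U\subseteq At(I,\lambda)$ *unfounded* for a theory $\Gamma$ at $I$ if $U\Vdash F$ for all $F\in\Gamma$. Thus $I$ is a $\lambda$-stable model of $\Gamma$ iff $\emptyset$ is unfounded and no other set is.

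We also fix a theory $\Psi$, the *context*, which is empty in all examples. Two theories are *equivalent* if they have the same unfounded sets at every model of $\Psi$. For the empty context, this is the here-and-there condition by which Fandinno and Lierler (2023, Proposition 1) establish $\lambda$-strong equivalence.

**Splitting.** An occurrence in a formula is *positive* if it lies in an even number of antecedents, *strictly positive* if it lies in none, and *nonnegated* if it lies in no subformula $G\to\bot$. A *rule* of a theory is a strictly positive occurrence of an implication. A sentence $F$ is read as $\top\to F$, so that facts count as rules.

Let $o$ be an occurrence of $p(\mathbf t)$ in $F$. We define a formula $F[o](\mathbf Y)$, with new variables $\mathbf Y$. It is $\bot$ if the existential closure of $F$ is false in all models of $\Psi$. Otherwise it is

- $p(\mathbf t)\wedge\mathbf Y=\mathbf t$, if $F$ is the occurrence itself;
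- $G[o]\wedge H$, if $F$ is $G\wedge H$, $H\wedge G$ or $H\to G$, and $o$ is in $G$;
- $G[o]$, if $F$ is $G\vee H$, $H\vee G$ or $G\to H$, and $o$ is in $G$;
- $\exists X\,G[o]$, if $F$ is $\forall X\,G$ or $\exists X\,G$.

This single notation covers the formulas $Sp$, $Pnn$ and $Nnn$ of Fandinno and Lierler.

Let $M=\{\mu_1,\dots,\mu_m\}$ be a partition of $\lambda$. The *dependency graph* of a theory has the pairs $(p,\mu_i)$ as vertices. It has an edge from $(p,\mu_i)$ to $(q,\mu_j)$ if, for some rule $B\to H$, some strictly positive occurrence $o$ of $p$ in $H$, and some positive nonnegated occurrence $o'$ of $q$ in $B$, the formula

$$B[o'](\mathbf Y)\wedge H[o](\mathbf Z)\wedge\mu_j^q(\mathbf Y)\wedge\mu_i^p(\mathbf Z)\tag{2}$$

is satisfiable in a model of $\Psi$. (The original definition omits some isolated vertices.) A theory is *negative* on $\mu$ if $B\wedge H[o](\mathbf Z)\wedge\mu^p(\mathbf Z)$ is not satisfiable in a model of $\Psi$ for any such rule and occurrence $o$.

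The Splitting Theorem has two hypotheses on theories $\Gamma_1,\dots,\Gamma_m$:

- **(S1)** every infinite walk in the dependency graph of $\Gamma_1\cup\dots\cup\Gamma_m$ visits at most one $\mu_i$ infinitely often;
- **(S2)** each $\Gamma_i$ is negative on every $\mu_j$ with $j\ne i$.

It concludes that a model of $\Psi$ is a $\lambda$-stable model of the union iff it is a $\mu_i$-stable model of $\Gamma_i$ for every $i$.

## Attainable Partitions

Let $\Gamma$ be a theory, and let $\Lambda=\{\lambda_1,\dots,\lambda_n\}$ be a partition of $\lambda$ that describes which atoms we want to keep apart. A *witness* for $\Lambda$ consists of

- a partition $\{\mu_1,\dots,\mu_m\}$ of $\lambda$, each member of which is included in a member of $\Lambda$, and
- theories $\Gamma_1,\dots,\Gamma_m$ that satisfy (S1) and (S2) and whose union is equivalent to $\Gamma$.

The witness is *rigid* if all $\mu_j$ are rigid. We say that $\Lambda$ is *(rigidly) attainable* if it has a (rigid) witness.

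Program (1) shows why we allow $\Lambda$ to be refined. To see what rewriting adds, consider separating $\{a,b\}$ from $\{c\}$ in

$$a\vee b\leftarrow c\qquad c\leftarrow a\qquad\leftarrow a,\ not\ b.\tag{3}$$

Every equivalent disjunctive program has a cycle through $a$ and $c$. Indeed, when all atoms are true in $I$, the permitted here-worlds are $\emptyset$, $\{b\}$, $\{b,c\}$, $\{a,c\}$ and $\{a,b,c\}$. So a rule that excludes $\{c\}$ must have $a$ in its head and $c$ in its positive body. A rule that excludes $\{a,b\}$ must have $c$ in its head and $a$ in its positive body.

However, the first rule of (3) can be replaced by $c\wedge(a\to b)\to b$. The formulas $a\vee b$ and $(a\to b)\to b$ agree when $I\models b$, and otherwise the constraint makes both false. After this replacement the only cycle is a loop on $b$, so the partition is attainable.

The search over rewritings can be eliminated. Call a statement $\mu$ *closed* if, at every model $I$ of $\Psi$,

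$$U\text{ is unfounded for }\Gamma\quad\Longrightarrow\quad U\cap At(I,\mu)\text{ is unfounded for }\Gamma.$$

A *layering* for $\Lambda$ is an ordered partition $\kappa_1,\dots,\kappa_m$ of $\lambda$ such that each $\kappa_k$ is included in a member of $\Lambda$ and each $\nu_k=\kappa_1\sqcup\dots\sqcup\kappa_k$ is closed.

Given a layering, let $F^k$ be the result of replacing each atom $p(\mathbf t)$ of $F$, other than an equality, by

$$\big(p(\mathbf t)\wedge\neg\neg\nu_k^p(\mathbf t)\big)\vee\neg\neg\big(p(\mathbf t)\wedge\neg\nu_k^p(\mathbf t)\big).\tag{4}$$

Let $E_k$ be $\bigwedge_p\forall\mathbf X\,\big(\neg\neg(p(\mathbf X)\wedge\kappa_k^p(\mathbf X))\to p(\mathbf X)\big)$, and let

$$\Gamma_k=\{\,\neg\neg F,\ \ (F^k\to E_k)\to E_k\ :\ F\in\Gamma\,\}.\tag{5}$$

The use of nested implication in place of disjunction, here and in example (3), is a known device (see Ferraris 2011).

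**Theorem 1 (Layering Theorem).** *A partition is attainable iff it has a layering, and rigidly attainable iff it has a layering by rigid statements. Every layering, together with the theories (5), is a witness.*

Attainability describes the reach of the method, and a valid splitting need not be attainable. Consider

$$p(T+1)\leftarrow q(T),\ T\ge0\qquad q(T+1)\leftarrow p(T),\ T\ge0.$$

Its ground dependencies are well-founded, so it is valid to split $p$ from $q$. But at the interpretation that makes all $p$- and $q$-atoms true, a layering would have to put $p(0),q(1),p(2),\dots$ in strictly increasing layers. Hence no rewriting and no finite choice of statements attains this partition.

Layerings have a counterpart at the ground level. A *frame* $D$ is what remains of an interpretation when the predicates other than comparisons are forgotten. A rigid statement $\mu$ defines a set $D(\mu)$ of ground atoms, and $At(I,\mu)=At(I)\cap D(\mu)$ for every $I$ with frame $D$.

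Assume that $\lambda$ and $\Lambda$ are rigid. A set $S\subseteq D(\lambda)$ is *closed* if $U\cap S$ is unfounded whenever $U$ is, at every model of $\Psi$ with frame $D$. A set is *monochrome* if it is contained in some $D(\lambda_i)$. A *ladder* of $D$ is a finite sequence of closed sets

$$\emptyset=S_0\subseteq S_1\subseteq\dots\subseteq S_m=D(\lambda)$$

in which each $S_k\setminus S_{k-1}$ is monochrome. The sets $S_k$ need not be definable.

The intersection of two closed sets is closed, but their union need not be. For the rule $a\vee b\leftarrow c$ with constraints $\leftarrow not\ a$ and $\leftarrow not\ b$, the sets $\{a\}$ and $\{b\}$ are closed and $\{a,b\}$ is not. So the closed sets are not in general the successor-closed sets of any graph.

## Finding Intensionality Statements

We begin with propositional theories, where there are only finitely many rigid statements up to equivalence. We then turn to theories with time and variables.

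### Propositional Theories

Here there is one frame, rigid statements are sets of atoms, and rigid attainability means that there is a ladder. Checking a ladder is in coNP, so guessing one gives the upper bound $\Sigma_2^p$. The guess can be avoided.

**Theorem 2.** *For finite propositional $\Gamma$ and $\Psi$ and rigid $\lambda$ and $\Lambda$, a polynomial-time algorithm with an NP oracle decides whether $\Lambda$ is rigidly attainable, and computes a witness if it is. The problem is $\Delta_2^p$-hard under randomized polynomial-time many-one reductions with one-sided error. This holds even for disjunctive programs, the empty context, and partitions with two members.*

### Temporal Theories

A *temporal signature* has the integer sort and finitely many *object sorts*, with no subsort relations. Its function symbols are the arithmetic ones and finitely many constants of object sorts. Each predicate other than a comparison has at most one integer argument.

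A *temporal theory* is a finite set of sentences $\forall\mathbf X\,F$ over such a signature, where

- $\mathbf X$ lists variables of object sorts,
- all quantifiers in $F$ range over integers, and
- every integer term in $F$ is a numeral, a variable, or a variable plus a numeral.

Connectives and integer quantifiers may be nested freely. Program (1) is temporal. So is the blocks world program of Fandinno and Lierler, with blocks and locations as object sorts.

A statement is *periodic* if its formulas are Boolean combinations of

- equalities between object terms,
- conditions $T\le c$ and $T\equiv c\pmod b$, with numerals $b>0$ and $c$, and
- sentences saying that an object sort has at least $k$ elements.

Periodic statements are rigid and need only linear arithmetic.

**Theorem 3 (Synthesis Theorem).** *Let $\Gamma$ and $\Psi$ be temporal theories, and let $\lambda$ and the members of $\Lambda$ be periodic. The following conditions are equivalent:*

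1. *$\Lambda$ is rigidly attainable;*
2. *every frame has a ladder;*
3. *$\Lambda$ has a witness whose statements are periodic.*

*It is decidable whether these conditions hold. If they do, a witness as in condition 3 can be computed.*

Condition 1 permits statements that use multiplication. Condition 2 permits arbitrary sets of atoms, and ladders whose lengths vary with the frame. The theorem says that neither freedom helps. The algorithm is given no bound on the number of parts, the thresholds, or the periods, so a negative answer excludes every rigid witness.

The proof also shows that condition 2 only has to be checked on finitely many frames, all with finite object domains. In particular, for a finite program without integers or function symbols, a periodic partition is rigidly attainable iff it is rigidly attainable for each finite grounding, where extensional atoms are kept as inputs.

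### Limits of the Synthesis Theorem

Neither the restriction to one integer argument nor the restriction to rigid statements can be dropped.

**Theorem 4.** *The following problems are undecidable, even for finite nondisjunctive programs, the empty context, and partitions with two members that consist of whole predicates:*

1. *attainability and rigid attainability, for programs that are temporal except that predicates may have two integer arguments;*
2. *attainability, for programs with no integers, one constant, no other function symbols, and predicates of arity at most two.*

## Conclusions

For temporal theories, periodic partitions and rigid statements, the whole splitting method of Fandinno and Lierler can be automated, including the choice of the statements and of the rewriting. Our procedure uses monadic second-order logic, and we claim no practical bound on its running time.

Three questions remain open. We do not know whether the hardness in Theorem 2 holds under deterministic reductions. We do not know whether attainability by nonrigid statements is decidable for temporal theories without object sorts. Finally, it would be useful to synthesize parametric families of statements, as used by Fandinno, Lierler, and Schaub (2026), when no finite layering exists.

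## Proof of the Layering Theorem

Fix a model $I$ of $\Psi$. We consider instances of formulas, obtained by substituting names of domain elements for free variables. An occurrence $o$ of $p$ in an instance of $F$ *reaches* $p(\mathbf d)$ if $I$ satisfies the corresponding instance of $F[o](\mathbf d)$.

The first lemma is the argument behind the earlier splitting theorems (Ferraris et al. 2009; Fandinno and Lierler 2023), in the form that we need.

**Lemma 1.** *Let $V\subseteq U\subseteq At(I)$.*

- *(a) If $I\models F$ and $V\nVdash F$, then a strictly positive occurrence in $F$ reaches an atom of $V$.*
- *(b) If $V\Vdash F$ and $U\nVdash F$, then a positive nonnegated occurrence in $F$ reaches an atom of $U\setminus V$.*
- *(c) If $U\Vdash F$ and $V\nVdash F$, then some instance $B\to H$ of a rule of $F$ satisfies $V\Vdash B$, $U\nVdash B$, $I\models H$ and $V\nVdash H$.*

*Proof.* Suppose that $W\Vdash F$ and $W'\nVdash F$. Then $I\models F$, so the clause that sets $F[o]$ to $\bot$ does not apply. There are three cases.

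1. $F$ is an atom that denotes a member of $W'\setminus W$.
2. $F$ is a conjunction, disjunction or quantified formula. Then an instance $G$ of an immediate subformula satisfies $W\Vdash G$ and $W'\nVdash G$.
3. $F$ is $G\to H$. Then $W'\Vdash G$, $W'\nVdash H$ and $I\models G\wedge H$. Moreover, $W\nVdash G$ or $W\Vdash H$.

In cases 2 and 3, an occurrence that reaches an atom in the subformula also reaches it in $F$, because any conjunct added in the definition of $F[o]$ is true in $I$. We descend through $F$, always passing to $G$ in case 2.

For (a), take $(W,W')=(\emptyset,V)$ and pass to $H$ in case 3.

For (b), start with $(W,W')=(V,U)$. In case 3, pass to $H$ if $W\Vdash H$. Otherwise pass to $G$ and exchange $W$ with $W'$. Since $I\models H$, the implication is not a negation. At the final atom, $W'\setminus W$ is nonempty, so $(W,W')=(V,U)$. Hence the descent entered an even number of antecedents.

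For (c), take $(W,W')=(U,V)$, for which case 1 is impossible. In case 3, stop if $U\nVdash G$, and pass to $H$ otherwise. ∎

**Lemma 2.** *Let $\Gamma'$ be equivalent to $\Gamma$, and let $K$ be a set of vertices of its dependency graph with no edge leaving $K$. Then the statement $\nu$ given by $\nu^p=\bigvee_{(p,\mu_i)\in K}\mu_i^p$ is closed.*

*Proof.* Suppose that $U$ is unfounded at $I$ and $V=U\cap At(I,\nu)$ is not. Lemma 1(c), applied to a sentence of $\Gamma'$ that fails for $V$, gives a rule instance $B\to H$. By (a), a strictly positive occurrence in $H$ reaches some $p(\mathbf d)\in V$. By (b), a positive nonnegated occurrence in $B$ reaches some $q(\mathbf e)\in U\setminus V$.

Choose $i$ and $j$ with $I\models\mu_i^p(\mathbf d)\wedge\mu_j^q(\mathbf e)$. Then $I$ satisfies an instance of (2), so there is an edge from $(p,\mu_i)\in K$ to $(q,\mu_j)\notin K$. This is a contradiction. ∎

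**Proof of Theorem 1.** Suppose that there is a witness. Its dependency graph is finite, so by (S1) each strongly connected component involves only one $\mu_i$. List the components $K_1,\dots,K_m$ so that no edge leads to a later component. Let $\kappa_k^p$ be $\mu_i^p$ if $(p,\mu_i)\in K_k$, and $\bot$ if $p$ has no vertex in $K_k$. By Lemma 2 this is a layering. It is rigid if the witness is.

Conversely, take a layering, a model $I$ of $\Psi$, and $U\subseteq At(I,\lambda)$. By induction on $F$, we have $I\models F^k$ iff $I\models F$, and

$$U\Vdash F^k\quad\text{iff}\quad U\cap At(I,\nu_k)\Vdash F.$$

Also, $I\models E_k$ always holds, and $U\Vdash E_k$ iff $U$ is disjoint from $At(I,\kappa_k)$. Because $I\models E_k$, we have $U\Vdash(F^k\to E_k)\to E_k$ iff $U\Vdash F^k$ or $U\Vdash E_k$. So $U$ is unfounded for $\Gamma_k$ iff $I\models\Gamma$ and

$$U\cap At(I,\kappa_k)=\emptyset\quad\text{or}\quad U\cap At(I,\nu_k)\text{ is unfounded for }\Gamma.\tag{6}$$

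If $U$ is unfounded for $\Gamma$, then (6) holds for every $k$, because $\nu_k$ is closed. Now let $U$ be unfounded for every $\Gamma_k$. If $U$ is empty, it is unfounded for $\Gamma$ because $I\models\Gamma$. Otherwise, take the last layer $k$ that $U$ meets. Then $U\cap At(I,\nu_k)=U$, and (6) shows that $U$ is unfounded for $\Gamma$. Thus the union of the $\Gamma_k$ is equivalent to $\Gamma$.

It remains to check (S1) and (S2). Let $o$ lie in a subformula $G$ of $F$, and suppose that $G[o](\mathbf Y)$ entails a formula whose only free variables are $\mathbf Y$. By the recursive definition, $F[o](\mathbf Y)$ entails that formula too.

The strictly positive occurrences of predicates in $\Gamma_k$ are the consequents $p(\mathbf X)$ inside the last copy of $E_k$. For each of them, $E_k[o](\mathbf Z)$ entails $\kappa_k^p(\mathbf Z)$. For a rule $B\to H$ inside $E_k$, the formula $B\wedge H[o](\mathbf Z)$ entails $\kappa_k^p(\mathbf Z)$ as well. This gives (S2).

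Only the rules $(F^k\to E_k)\to E_k$ can induce edges. A nonnegated occurrence $o'$ of $q$ in the antecedent $B$ is either a consequent inside $E_k$ or the first atom of a formula (4). In both cases $B[o'](\mathbf Y)$ entails $\nu_k^q(\mathbf Y)$. So every edge leads from a layer $k$ to a layer $j\le k$, which gives (S1). ∎

## Properties of Ladders

Fix a frame $D$. The sets $\emptyset$ and $D(\lambda)$ are closed. Applying the definition twice shows that the intersection of two closed sets is closed.

**Lemma 3.**

- *(a) Let $(S_k)$ and $(S'_k)$ be ladders of the same length whose $k$-th differences lie in the same set $D(\lambda_{i_k})$, for each $k$. Then $(S_k\cap S'_k)$ is a ladder with the same property.*
- *(b) Let $\mathcal C$ be a finite family of closed sets that contains the intersection of any two of its members. There is a ladder within $\mathcal C$ iff $D(\lambda)\in\mathcal C$ and every nonempty $S\in\mathcal C$ has a proper subset $S'\in\mathcal C$ such that $S\setminus S'$ is monochrome.*

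*Proof.* (a) The $k$-th difference of the new sequence is contained in $(S_k\setminus S_{k-1})\cup(S'_k\setminus S'_{k-1})$.

(b) Given a ladder and a nonempty $S\in\mathcal C$, take the least $k$ with $S\subseteq S_k$, and let $S'=S\cap S_{k-1}$. Conversely, start at $D(\lambda)$ and pass repeatedly from $S$ to $S'$. Since $\mathcal C$ is finite, this process reaches $\emptyset$. ∎

## Proof for Propositional Theories

**Lemma 4.** *The least closed set $cl(R)$ containing a given set $R$ of intensional atoms can be computed in polynomial time with an NP oracle.*

*Proof.* Start with $S=R$. Use the oracle to find a model $I$ of $\Psi$ and an unfounded set $U$ such that $U\cap S$ is not unfounded. If there are none, return $S$. Otherwise, use polynomially many further queries to find an inclusion-minimal set $U'$ among the unfounded sets at $I$ with $U\cap S\subseteq U'\subseteq U$. Replace $S$ by $S\cup U'$ and repeat.

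Since $U'\ne U\cap S$, the set $S$ grows. If $C\supseteq S$ is closed, then $U'\cap C$ is unfounded and contains $U\cap S$. By minimality, $U'\subseteq C$. So $S$ always remains inside $cl(R)$. ∎

**Proof of Theorem 2.** *Upper bound.* Start with $S=D(\lambda)$. While $S$ is nonempty, look for an $i$ such that $cl(S\setminus D(\lambda_i))$ is a proper subset of $S$, and pass to that subset. If we reach $\emptyset$, we have a ladder, and Theorem 1 gives a witness. If there is no such $i$, then $S$ has no proper closed subset with monochrome difference. By Lemma 3(b), there is then no ladder.

*Lower bound.* Let $\varphi$ be a CNF with $n$ variables. Define bits $b_1,\dots,b_n$ by letting $b_i=1$ iff $\varphi$ has a model that begins with $b_1\dots b_{i-1}1$. Then $b_n=1$ iff $\varphi$ is satisfiable and its lexicographically greatest model ends in 1. Deciding this is $\Delta_2^p$-complete (Krentel 1988).

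Valiant and Vazirani (1986) give a polynomial-time procedure that samples a system of parity equations in $n$ variables. For each nonempty set of assignments, with probability at least $1/(8n)$, exactly one of its members solves the system. Sample $r=16n^2$ systems independently. Let $\psi_k$ be a CNF for the conjunction of $\varphi$ with the $k$-th system, whose auxiliary variables come after the first $n$ and are determined by them.

*The program.* Its intensional atoms are $s$, atoms $t_i^0$ and $t_i^1$ for $i\le n$, and the members of disjoint blocks $B_{ik}$ for $i\le n$ and $k\le r$. Block $B_{ik}$ has one atom for each literal over the variables of $\psi_k$. For an assignment $z$, let $B_{ik}(z)$ consist of the atoms for the literals true under $z$. Partition $\Lambda$ separates $s$ from all other intensional atoms.

There is one extensional *selector* atom for each test listed below. Constraints require that $s$ and all block atoms be true, that exactly one selector be true, and that exactly one of $t_i^0,t_i^1$ be true for each $i$. So a model consists of a test and a string $y\in\{0,1\}^n$. Let $P_i(y)=\{s,t_1^{y_1},\dots,t_{i-1}^{y_{i-1}}\}$. Each test restricts $y$ by further constraints, and specifies which sets $U$ are unfounded.

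- **T1$(i)$.** Require $y\models\varphi$ and $y_i=1$. If $P_i(y)\subseteq U$, then $t_i^1\in U$.
- **T2$(i,k)$.** Allow any $y$. If $P_i(y)\subseteq U$, then $U\cap B_{ik}$ is either $B_{ik}$, or $B_{ik}(z)$ for a model $z$ of $\psi_k$ that begins with $y_1\dots y_{i-1}1$.
- **T3$(i)$.** Require $y_i=0$. If $\{s\}\cup\bigcup_kB_{ik}\subseteq U$, then $t_i^0\in U$.
- **T4.** Require $y_n=0$. If $t_n^0\in U$, then $s\in U$.

Each condition on $U$ has a CNF of polynomial size with disjuncts of the forms $P_i(y)\not\subseteq U$, $a\notin U$, $a\in U$ and $y_j=v$. For T2, write the second alternative as a CNF $\chi$. Then take the clauses $P_i(y)\not\subseteq U\vee a\in U\vee C$, for $a\in B_{ik}$ and clauses $C$ of $\chi$.

Turn each clause into a rule that has the selector in its body:

- the disjunct $P_i(y)\not\subseteq U$ puts $s$ and all $t_j^0,t_j^1$ with $j<i$ in the head;
- a disjunct $a\notin U$ puts $a$ in the head;
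- a disjunct $a\in U$ puts $a$ in the body;
- a disjunct $y_j=v$ puts $not\ t_j^v$ in the body.

When the test is selected, all atoms $a$ mentioned in its clauses are true, and each of its rules has a true head atom. So the unfounded sets are exactly as specified.

*Its closed sets.* A set $S$ is closed iff the following two conditions hold for every test and every $y$ that the test allows:

- $S$ satisfies the implications in T1, T3 and T4, in place of $U$;
- for T2, if $P_i(y)\subseteq S$, then $S\cap B_{ik}$ is either $B_{ik}$, or $B_{ik}(z)$ where $z$ is the *only* model of $\psi_k$ that begins with $y_1\dots y_{i-1}1$.

For necessity, intersect $S$ with the unfounded set of all true intensional atoms. This gives everything except uniqueness. If $z'$ were a second model, then $P_i(y)\cup B_{ik}(z')$ would be unfounded. Its intersection with $S$ would not be, because $B_{ik}(z)\cap B_{ik}(z')$ has too few elements.

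For sufficiency, the implications in T1, T3 and T4 are preserved under intersection. In T2, if $P_i(y)\subseteq U\cap S$, then $U\cap S\cap B_{ik}$ is either $U\cap B_{ik}$ or the set $B_{ik}(z)$ for the unique $z$.

*The case $b_n=0$.* We show by induction on $i$ that every closed set $S$ containing $s$ contains $t_i^{b_i}$. Assume $P_i(b)\subseteq S$. If $b_i=1$, apply T1 with a model of $\varphi$ that begins with $b_1\dots b_i$. If $b_i=0$, then T2 with $y=b$ puts every $B_{ik}$ inside $S$, and T3 applies.

Together with T4, this shows that $s$ and $t_n^0$ belong to the same closed sets. So there is no ladder, whatever the random choices were.

*The case $b_n=1$.* With probability at least $1-ne^{-2n}\ge1-2^{-n}$, every $i$ with $b_i=1$ has an index $k(i)$ such that $\psi_{k(i)}$ has exactly one model $z^i$ beginning with $b_1\dots b_i$. Assume that this event occurs. Let $S$ consist of $s$, all atoms $t_i^{b_i}$, and all blocks, except that each $B_{i,k(i)}$ is cut down to $B_{i,k(i)}(z^i)$.

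We have $P_i(y)\subseteq S$ only when $y$ and $b$ agree before position $i$. This gives the conditions for T1 and T2. The premise of T3 holds only when $b_i=0$, and the premise of T4 fails. So $S$ is closed. The set $S\setminus\{s\}$ is closed because it falsifies every premise. Hence $\emptyset\subseteq S\setminus\{s\}\subseteq S\subseteq D(\lambda)$ is a ladder. ∎

## Proof of the Synthesis Theorem

We use the following facts, all of which hold effectively.

- A language of finite words is definable in monadic second-order logic (MSO) iff it is regular (Büchi 1960).
- A language of infinite words is MSO-definable iff it is $\omega$-regular. A nonempty $\omega$-regular language contains an ultimately periodic word, that is, a word $uv^\omega$ (Büchi 1962).
- If $L$ is $\omega$-regular, then $\{u\#v: v\ne\varepsilon,\ uv^\omega\in L\}$ is regular (Calbrix, Nivat, and Podelski 1994).

Periodic descriptions of temporal programs go back to Chomicki and Imieliński (1988). The difficulty here is that the length of the ladder is not given. This makes the question a relative of the MSO boundedness problem, which Blumensath, Otto, and Weyer (2014) reduce to the limitedness of weighted automata. Lemma 3(b) lets us argue with ordinary automata instead.

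Let $D$ be a frame with finite object domains. Let $Q$ be the finite set of pairs consisting of a predicate other than a comparison and a tuple of object arguments for it. A ground atom is identified with a member of $Q\times\mathbb Z$, where atoms without an integer argument are placed at time 0. The *code* of a set of atoms is the infinite word whose $j$-th letter, for $j\ge0$, records which members of $Q$ are present at time $j$ and which at time $-j-1$.

**Lemma 5.** *It is decidable whether a frame $D$ with finite object domains has a ladder. If it has one, then a ladder can be computed whose members are invariant under the automorphisms of $D$ and have ultimately periodic codes.*

*Proof.* Represent an integer by a sign and a position. Comparisons, numerals, shifts by a numeral, and congruences with a fixed modulus are MSO-definable in this representation. Object quantifiers range over finite sets. So, with set variables for $At(I)$ and $U$, the recursive definitions of $I\models F$ and $U\Vdash F$ translate into MSO for temporal sentences $F$. The definition of a closed set quantifies over these variables. Therefore the codes of the closed sets form an $\omega$-regular language $L$. The code of $D(\lambda)$ and the codes of the monochrome sets are MSO-definable too.

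For $a\ge0$ and $b\ge1$, let $\mathcal C_{a,b}$ be the family of closed sets with a code $uv^\omega$ such that $|u|=a$ and $|v|=b$. This family is finite and closed under intersection.

Suppose that $D$ has a ladder, of some length $m$. The ladders of length $m$, coded over a product alphabet, form a nonempty $\omega$-regular language. It contains an ultimately periodic word. Hence $D$ has a ladder iff some $\mathcal C_{a,b}$ contains one.

By Lemma 3(b), the family $\mathcal C_{a,b}$ contains a ladder iff $D(\lambda)\in\mathcal C_{a,b}$ and

$$\forall S\in\mathcal C_{a,b}\ \big(S\ne\emptyset\to\exists S'\in\mathcal C_{a,b}\ (S'\subsetneq S\ \wedge\ S\setminus S'\text{ is monochrome})\big).\tag{7}$$

This condition does not mention the length of the ladder. We express it in MSO on the finite word $0^a\#0^b$.

A tuple of set variables on that word represents a pair $(u,v)$ of the required lengths. Inclusion, difference and emptiness of the represented sets are determined letter by letter. The remaining properties are that $uv^\omega$ belongs to $L$, codes $D(\lambda)$, or codes a monochrome set. Each is a regular property of $u\#v$ by the theorem of Calbrix, Nivat, and Podelski, and so is MSO-definable.

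Thus the words $0^a\#0^b$ for which $\mathcal C_{a,b}$ contains a ladder form an effectively regular language. We test it for emptiness. If it is nonempty, we pick a member and find a ladder by searching the finite family $\mathcal C_{a,b}$.

Finally, the automorphisms of $D$ permute the object domains and fix the constants and the integers. They preserve $\mathcal C_{a,b}$ and every $D(\lambda_i)$, and there are finitely many of them. Intersect all images of the ladder, level by level. By Lemma 3(a), the result is an invariant ladder within $\mathcal C_{a,b}$. ∎

We next pass to arbitrary frames, using the usual substructure argument for universal sentences. Let $\ell\ge1$ bound the arities of the predicates, the number of object variables in a sentence of $\Gamma$, and the cardinalities mentioned in $\lambda$ and $\Lambda$. Let $w$ be $\ell$ plus the number of constants of object sorts.

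A frame is *small* if each object sort has at most $w$ elements. A *core* of a frame is a subframe that contains the values of the constants, keeps every object sort with at most $w$ elements, and cuts each larger object sort down to exactly $w$ elements. Any $\ell$ elements lie in some core.

All cores of a frame are isomorphic. Their isomorphism type is determined by the equalities between constants and by the sizes of the sorts, counted up to $w$. So there are finitely many types, and each is described by a sentence allowed in periodic statements. The formulas of $\lambda$ and $\Lambda$ have the same value on an atom of a core whether they are evaluated in the core or in the whole frame.

**Lemma 6.** *Let a small frame $D$ have a ladder as in Lemma 5. Then one can compute periodic statements $\sigma_0,\dots,\sigma_m$ that define a ladder in every frame whose cores are isomorphic to $D$. For each $k$, the $k$-th difference lies in the same member of $\Lambda$ in all these frames.*

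*Proof.* Two tuples of objects of $D$ are related by an automorphism iff they satisfy the same equalities among themselves and with the constants. For each such equality pattern, the times at which an atom belongs to $S_k$ form a set that is ultimately periodic in both directions. So $S_k=D(\sigma_k)$ for a computable periodic statement $\sigma_k$ without cardinality sentences.

Let $D'$ be a frame whose cores are isomorphic to $D$. On each core, the sets $D'(\sigma_k)$ restrict to a copy of the given ladder. Every atom lies in some core. Hence these sets increase from $\emptyset$ to $D'(\lambda)$, and their differences lie in the required members of $\Lambda$.

Suppose that $S=D'(\sigma_k)$ is not closed. Take a model $I$ of $\Psi$ with frame $D'$, and an unfounded set $U$ such that $U\cap S$ is not unfounded. Then $U\cap S\nVdash F(\mathbf d)$ for some sentence $\forall\mathbf X\,F$ of $\Gamma$ and some tuple $\mathbf d$ of at most $\ell$ objects.

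Restrict $I$ and $U$ to a core that contains $\mathbf d$. The matrix of a temporal sentence has no object quantifiers, so its instances over the core keep their classical and here-and-there values. Therefore the restricted interpretation satisfies $\Psi$, the restriction of $U$ is unfounded, and its intersection with $S$ is not. This contradicts the fact that $S_k$ is closed in $D$. ∎

**Proof of Theorem 3.** Condition 3 implies condition 1 because periodic statements are rigid. Condition 1 implies condition 2 by Theorem 1, since a rigid layering defines a ladder in every frame.

Assume that every small frame has a ladder, as is the case under condition 2. List the small frames $D_1,\dots,D_h$ up to isomorphism. Let $\chi_j$ be the sentence saying that the cores are isomorphic to $D_j$. Lemmas 5 and 6 give statements $\sigma_{j,0},\dots,\sigma_{j,m_j}$. Define

$$\kappa_{j,k}^p=\chi_j\wedge\sigma_{j,k}^p\wedge\neg\sigma_{j,k-1}^p\qquad(1\le j\le h,\ 1\le k\le m_j),$$

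and order these statements lexicographically.

Exactly one $\chi_j$ holds in each frame. So these periodic statements form a partition of $\lambda$, and each is included in a member of $\Lambda$. In every frame, the join of an initial segment defines a member of the ladder given by Lemma 6, and is therefore closed. Thus we have a layering, and Theorem 1 gives condition 3.

The algorithm applies Lemma 5 to $D_1,\dots,D_h$. If one of them has no ladder, condition 2 fails. Otherwise it outputs the statements $\kappa_{j,k}$ and the theories (5). ∎

## Proof of Undecidability

We use the following consequence of Theorem 1. If $\Lambda$ is attainable, then every nonempty unfounded set $U$ has a nonempty unfounded subset inside a single $At(I,\lambda_i)$. Such a subset is the intersection of $U$ with the first layer that it meets.

**Proof of Theorem 4.** In both parts, $\Lambda$ separates a nullary predicate $q$ from the other intensional predicates.

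*Part 1.* Take a two-counter machine, with a binary predicate $s_i$ for each state. Its reachable configurations are defined by the fact $s_0(0,0)$ and rules of the forms

$$s_j(X+1,Y)\leftarrow s_i(X,Y)\qquad s_j(X,Y)\leftarrow s_i(X+1,Y),\ X\ge0\qquad s_j(0,Y)\leftarrow s_i(0,Y),$$

together with the analogous rules for the second counter. Add $p\leftarrow q$, $q\leftarrow p$ and $p\leftarrow s_{halt}(X,Y)$.

If the machine halts, then every here-world that satisfies the program contains $q$. So no unfounded set contains $q$, and putting $q$ first gives a rigid layering.

If it does not halt, let $I$ make true $p$, $q$, and the atoms for the reachable configurations. Then $\{p,q\}$ is unfounded, while $\{p\}$ and $\{q\}$ are not. So $\Lambda$ is not attainable.

*Part 2.* Take a deterministic Turing machine started on a blank one-way tape. The *content* of a cell is its symbol, together with the state if the head is there. We assume that a machine that stops does so with content $acc$ or $rej$ in cell 0, and keeps that configuration forever. The accepting machines and the rejecting machines are recursively inseparable.

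Use a constant $g$, an extensional binary predicate $e$, and an extensional binary predicate for each content. A pair $(X,Y)$ stands for cell $X$ at time $Y$. The following universal conditions are written as constraints.

- Every pair has exactly one content, and no pair $(g,Y)$ has content $rej$.
- The pair $(g,g)$ has the initial content of cell 0. If $e(X,X')$, then $(X',g)$ is blank.
- If $e(X,X')$, $e(X',X'')$ and $e(Y,Y')$, then the content of $(X',Y')$ is the one that the machine determines from those of $(X,Y)$, $(X',Y)$ and $(X'',Y)$.
- If $e(g,X)$ and $e(Y,Y')$, then the content of $(g,Y')$ is the one that the machine determines for cell 0 from those of $(g,Y)$ and $(X,Y)$.

Let $g=d_0,d_1,\dots,d_N$ be an $e$-walk in a model. By induction on $j$, the pair $(d_i,d_j)$ has the content of cell $i$ at time $j$ whenever $i+j\le N$. Now add the rules

$$p(X)\leftarrow p(Y),\ e(X,Y)\qquad q\leftarrow p(g)\qquad p(Y)\leftarrow q,\ acc(g,Y).$$

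Suppose that the machine accepts. Let $I$ describe its computation on $\mathbb N$, with $g=0$, with $e$ the successor relation, and with all intensional atoms true. The set of all intensional atoms is unfounded. Any unfounded set that contains $p(j)$ contains $p(j+1)$, and also contains $q$ if $j$ is large enough. Any unfounded set that contains $q$ contains $p(0)$. So there is no other nonempty unfounded set, and $\Lambda$ is not attainable.

Suppose that the machine rejects at time $N\ge1$. Then no model has an $e$-walk of length $N$ from $g$. Let $R(X)$ be the first-order formula saying that $X$ is reachable from $g$ in fewer than $N$ steps. In every model, $R$ contains $g$, is closed under $e$-successors, and contains no $Y$ with $acc(g,Y)$.

Take three layers: $p$ restricted to $R$, then $q$, then $p$ restricted to $\neg R$. Consider a rule instance whose extensional body is true and whose head is in one of the first two layers. Its intensional body atom is in the same layer or an earlier one. So intersecting an unfounded set with an initial segment of the layers leaves it unfounded. This is a layering, and $\Lambda$ is attainable.

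A decision procedure for attainability would therefore separate the accepting machines from the rejecting ones, which is impossible. ∎
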